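# Crossing Directions of Closed-Loop SISO Dead-Time Systems on a Vertical Line: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Gumussoy's formula for the direction in which a simple characteristic root of a closed-loop single-input-single-output (SISO) dead-time system crosses a vertical line in the left half-plane. As in the original statement, the plant is real, rational and proper, with no poles or zeros on the line. We solve the characteristic equation for the delay. The phase function in the formula is the imaginary part of this complex delay, up to an additive constant and a factor of constant sign. One differentiation then gives the formula, without computing the derivative of the plant, its magnitude or its phase. For plants other than $\pm1$, the same identity gives the net crossing at a multiple root. We also show, without asymptotic analysis, that only finitely many simple boundary roots have negative crossing direction.

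## 1 Introduction

The stability of a time-delay system can be followed along the delay axis by recording when characteristic roots meet a stability boundary and which way they move. For the imaginary axis this method is classical; see Cooke and Grossman (1982), Walton and Marshall (1987) and Olgac and Sipahi (2002). Multiple imaginary roots are treated in Jarlebring and Michiels (2010) and Li et al. (2015).

A prescribed decay rate moves the boundary to a line $\Re(s)=\sigma_0<0$. Shifting this line back to the imaginary axis makes the coefficients depend on the delay. Crossing criteria for such equations are due to Beretta and Kuang (2002) and, with multiple roots allowed, to Jin et al. (2017).

For SISO dead-time systems, Gumussoy (2012, Theorem 3.4) proved that the crossing direction of a simple root $\sigma_0+j\omega_0$ is the sign of $\sigma_0\phi'(\omega_0)$, where $\phi$ depends on the frequency alone. The relative stability analysis of that paper rests on this theorem. Its proof expands the derivatives of the magnitude and the phase over the poles and zeros of the plant. The closest later work is Gumussoy, Bouzidi and Quadrat (2026, Theorem 1), which covers commensurate delays and replaces these sums by a logarithmic derivative in polar coordinates. Both proofs first compute the velocity of the root and then rearrange its real part until $\phi'$ appears.

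We instead identify $\phi$ before differentiating. If $\tau(s)$ is the complex delay that makes $s$ a characteristic root, then along the boundary, near the given root,
$$\sigma_0\big(\phi(\omega)-\phi(\omega_0)\big)=|s|^2\,\Im\,\tau(s).$$
The theorem is the derivative of this identity.

Two ideas used here are old. Solving a characteristic equation for its parameter underlies the D-decomposition of Neimark (1949) and the root locus of Evans (1950). Working with the reciprocal of the root velocity is standard; see Cooke and van den Driessche (1986) and, for vertical lines, Gumussoy (2020, Corollary 3.1). Our contribution is the displayed identity and the proof it yields. We also rederive the multiplicity test and the count of leaving roots of Gumussoy (2012), and treat multiple and tangential roots. The proofs use only calculus and elementary complex analysis.

Section 2 fixes the setting. Section 3 proves the theorem and compares the proof with the earlier ones. Section 4 draws consequences for counting roots. Sections 5 and 6 contain examples and concluding remarks.

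**Notation:**

- $j$: the imaginary unit.
- $\Re(u),\ \Im(u),\ |u|,\ \bar u$: the real part, imaginary part, modulus and conjugate of $u$.
- $\operatorname{Log}$: the principal logarithm.
- $\operatorname{sign}(u)$: the sign of a real number, with $\operatorname{sign}(0)=0$.
- $f_s,\ f_h$: the partial derivatives of $f(s,h)$.

## 2 Problem Formulation

The *characteristic roots* at a delay $h\ge0$ are the zeros in $s$ of
$$f(s,h)=1+G(s)e^{-hs},\qquad G(s)=k_G\frac{\prod_{k=1}^m(s-z_k)}{\prod_{i=1}^n(s-p_i)},\tag{1}$$
where $G$ has real coefficients, $k_G\neq0$ and $m\le n$. Fix $\sigma_0<0$. The *relative stability boundary* is the line $\Re(s)=\sigma_0$, and $\mathbb C_{\sigma_0}=\{s:\Re(s)\ge\sigma_0\}$. Throughout, $G$ has no poles or zeros on the boundary.

A root $s_0$ at $h=h_0$ is *simple* if $f_s(s_0,h_0)\ne0$, and *multiple* otherwise. A simple root moves with velocity $-f_h/f_s$ as $h$ increases. If it lies on the boundary, its *crossing direction* is
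$$\mathcal{CD}(s_0,h_0)=\operatorname{sign}\,\Re\left(-\frac{f_h(s_0,h_0)}{f_s(s_0,h_0)}\right).\tag{2}$$
The root enters $\mathbb C_{\sigma_0}$ if this value is $+1$ and leaves it if the value is $-1$. Simplicity and the absence of poles and zeros on the boundary are the two assumptions of Gumussoy (2012, Section 3.2.1).

For real $\omega$, define
$$\theta(\omega)=\sum_{k=1}^m\tan^{-1}\frac{\omega-\Im(z_k)}{\sigma_0-\Re(z_k)}-\sum_{i=1}^n\tan^{-1}\frac{\omega-\Im(p_i)}{\sigma_0-\Re(p_i)},$$
$$H(\omega)=\frac{\ln|G(\sigma_0+j\omega)|}{\sigma_0},\qquad \phi(\omega)=\theta(\omega)-\omega H(\omega).\tag{3}$$
Here $H$ and $\phi$ are the functions of that paper. Each arctangent is a continuous argument of the corresponding factor of $G$, up to a constant $0$ or $\pi$. Hence, for a constant $\phi_0\in\{0,\pi\}$,
$$G(\sigma_0+j\omega)=|G(\sigma_0+j\omega)|\,e^{j(\theta(\omega)+\phi_0)}.\tag{4}$$

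The problem is to express (2) through $\phi$.

## 3 Computation of the Crossing Direction on the Relative Stability Boundary

### 3.1 Main Result

**Theorem 3.1** (Gumussoy 2012). *Let $G$ have no poles or zeros on the boundary, and let $s_0=\sigma_0+j\omega_0$ be a simple characteristic root at $h=h_0$. Then*
$$\mathcal{CD}(s_0,h_0)=\operatorname{sign}\big(\sigma_0\phi'(\omega_0)\big).$$

*Proof.* Since $s_0\neq0$ and $-G(s_0)e^{-h_0s_0}=1$, the function $\tau(s)=h_0+s^{-1}\operatorname{Log}(-G(s)e^{-h_0s})$ is holomorphic near $s_0$. It satisfies
$$-G(s)=e^{s\tau(s)},\qquad \tau(s_0)=h_0.\tag{5}$$
For $s=\sigma_0+j\omega$ near $s_0$, (4) and (5) give $s\tau(s)=\ln|G(s)|+j(\theta(\omega)+c)$ with a real constant $c$. Multiply by $\bar s=\sigma_0-j\omega$ and take imaginary parts:
$$|s|^2\,\Im\,\tau(s)=\sigma_0\big(\phi(\omega)+c\big).\tag{6}$$
As $\Im\,\tau(s_0)=0$, the derivative of (6) with respect to $\omega$ at $\omega_0$ is
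$$|s_0|^2\,\Re\,\tau'(s_0)=\sigma_0\phi'(\omega_0).\tag{7}$$
Finally $f=1-e^{s(\tau(s)-h)}$, so $f_h=s_0$ and $f_s=-s_0\tau'(s_0)$ at $(s_0,h_0)$. The velocity in (2) is therefore $1/\tau'(s_0)$, whose real part has the sign of $\Re\,\tau'(s_0)$. ∎

The cases $\omega_0=0$ and $\phi'(\omega_0)=0$ are included. Simplicity was used only in the last sentence, so (5)–(7) and the values of $f_h$ and $f_s$ hold at every boundary root. Setting $\omega=\omega_0$ in (6) shows that $c=-\phi(\omega_0)$.

The next statement contains Corollary 3.6 and Proposition 3.9 of Gumussoy (2012).

**Corollary 3.2.** *On a frequency interval where $\phi'$ does not vanish, all boundary roots are simple and have the same crossing direction. A boundary root $\sigma_0+j\omega_0$ is multiple if and only if $\phi'(\omega_0)=H'(\omega_0)=0$.*

*Proof.* The root is multiple exactly when $\tau'(s_0)=0$. By (7), this forces $\phi'(\omega_0)=0$. The first claim now follows from Theorem 3.1 and the continuity of $\phi'$.

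Suppose that $\phi'(\omega_0)=0$. Then $\Re\,\tau'(s_0)=0$, so $\Im\,\tau$ and its $\omega$-derivative both vanish at $\omega_0$. Differentiating $\sigma_0H=\Re(s\tau)=\sigma_0\Re\,\tau-\omega\,\Im\,\tau$ gives $H'(\omega_0)=-\Im\,\tau'(s_0)$. Thus $\tau'(s_0)=0$ if and only if $H'(\omega_0)=0$. ∎

### 3.2 Comparison with Earlier Proofs

The earlier proofs are already brief, so we specify what has been removed. For Gumussoy, Bouzidi and Quadrat (2026) we consider only Steps 2 and 3 of their proof, which are all that the SISO case needs. In our notation, both arguments have three stages.

1. The velocity is written as $s_0/B$, where $B=G'(s_0)/G(s_0)-h_0$.
2. The real and imaginary parts of $B$ are expressed through the derivatives of the magnitude and the phase. This is done by pole-zero sums in 2012 and by polar coordinates in 2026.
3. The quantity $\Re(s_0\bar B)$ is expanded and, with the magnitude condition $h_0=H(\omega_0)$, reduced to $\sigma_0\phi'(\omega_0)$. In 2012 two terms containing $H'$ cancel. In 2026 the terms are reassembled into a derivative by the product rule.

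The proof above replaces stages 2 and 3 by the relation $\bar s\cdot s\tau=|s|^2\tau$ and the derivative of a product with a vanishing factor. None of $G'$, $H'$ and $\theta'$ occurs in it. Moreover, (6) holds on a whole segment of the boundary. It therefore still carries information when the first derivatives vanish, which we use in Section 4.2.

### 3.3 Remarks on Assumptions

The proof needs only that $s_0\ne0$ and that $G$ is holomorphic near $s_0$. In this generality, take $\theta$ to be any continuous argument of $G$ along the line, and read $\sigma_0\phi$ as $\sigma_0\theta-\omega\ln|G|$. Any real $\sigma_0$ is then allowed. For $\sigma_0=0$ and $\omega_0>0$ we recover the classical rule: the crossing direction is the sign of $-\frac{d}{d\omega}\ln|G(j\omega)|$ at $\omega_0$.

Commensurate delays reduce to this case. Let $\Delta(s,z)$ be a polynomial with $\Delta=0$ and $\partial\Delta/\partial z\ne0$ at $(s_0,e^{-h_0s_0})$. By the implicit function theorem, locally $\Delta=U(s,z)\,(1-z/\zeta(s))$, where $U$ and $\zeta$ are holomorphic and nonvanishing. The factor $U$ does not affect the roots of $\Delta(s,e^{-hs})$, so the proof applies with $G=-1/\zeta$. Up to a constant, $\sigma_0\phi$ is then the phase-delay function of Gumussoy, Bouzidi and Quadrat (2026).

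## 4 Consequences for Relative Stability Analysis

We return to the setting of Section 2. Both results below use the following lemma. The observation that $\phi''$ is rational is taken from Gumussoy (2012).

**Lemma 4.1.** *If $G\not\equiv\pm1$, then $\phi'$ has finitely many real zeros.*

*Proof.* The functions $R(\omega)=|G(\sigma_0+j\omega)|^2$, $H'=R'/(2\sigma_0R)$ and $\theta'$ are rational. Hence so is $\phi''=\theta''-2H'-\omega H''$.

Suppose that $\phi'$ has infinitely many zeros. Rolle's theorem gives $\phi''\equiv0$, and so $\phi'\equiv0$. Then $H=\theta'-\omega H'$ is rational, and the identity $e^{2\sigma_0H}=R$ extends to complex $\omega$. A pole of $H$, finite or infinite, would be an essential singularity of $R$. Therefore $H$ is constant. Since $\omega H=\theta-\phi$ is bounded, $H=0$ and $\theta$ is constant. By (4), the real rational function $G$ is a constant of modulus one. ∎

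### 4.1 Computation of the Number of Leaving Roots

Call $(s_0,h_0)$ a *leaving crossing* if $h_0\ge0$, the point $s_0$ is a simple boundary root at $h_0$ with $\Im(s_0)\ge0$, and $\mathcal{CD}(s_0,h_0)=-1$. A conjugate pair is thus counted once. Put
$$J=\{\omega\ge0:\ H(\omega)\ge0,\ \phi'(\omega)>0\}.$$

**Proposition 4.2.** *The set $J$ has finitely many connected components $J_i$, and each interval $\phi(J_i)$ is bounded. The number of leaving crossings is finite. It is the sum over $i$ of the number of odd multiples of $\pi$ in $\phi(J_i)+\phi_0$.*

*Proof.* By (3) and (4), $\sigma_0+j\omega$ is a root at the delay $h$ exactly when $h=H(\omega)$ and $\phi(\omega)+\phi_0$ is an odd multiple of $\pi$. Since $\sigma_0<0$, Theorem 3.1 and Corollary 3.2 show that the leaving crossings correspond to those solutions $\omega$ which lie in $J$.

If $G\equiv\pm1$, then $J$ is empty. Otherwise $J$ has finitely many components, by Lemma 4.1 and because $H\ge0$ is the rational inequality $R\le1$. On each component $\phi$ is strictly increasing, so it takes each value at most once and is bounded below by its value at the left end point. It is bounded above because, on $J$,
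$$\phi=\theta-\omega H\le\theta\le(m+n)\pi/2.\qquad∎$$

**Remark 1.** Let $\phi^i_{\min}$ and $\phi^i_{\max}$ be the end points of $\phi(J_i)$. The $i$-th term of the sum is
$$\left\lfloor\frac{\phi^i_{\max}+\phi_0}{2\pi}-\frac12\right\rfloor-\left\lceil\frac{\phi^i_{\min}+\phi_0}{2\pi}-\frac12\right\rceil+1,$$
except that an odd multiple of $\pi$ at an end point not attained on $J_i$ must be omitted. This is the count of Gumussoy (2012, Proposition 4.2). Finiteness is argued there from limits at infinity, by cases according to $|G(\infty)|$. When $|G(\infty)|=1$, the limit of $\phi'$ is zero and does not determine its sign; see Example 5.2. The bound $\phi\le\theta$ covers all cases at once.

### 4.2 Computation of the Net Crossing at Multiple and Tangential Roots

Let $G\not\equiv\pm1$. By Lemma 4.1, the function $\sigma_0(\phi(\omega)-\phi(\omega_0))$ has a constant nonzero sign $\kappa_+$ just above $\omega_0$ and a constant nonzero sign $\kappa_-$ just below it. The following rule is a vertical-line counterpart of the frequency-sweeping rule of Li et al. (2015). Related criteria for delay-dependent coefficients are given in Jin et al. (2017).

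**Proposition 4.3.** *Let $G\not\equiv\pm1$, and let $s_0=\sigma_0+j\omega_0$ be a root of any multiplicity at $h_0>0$. Fix a sufficiently small open disc $D$ centred at $s_0$. Let $N(h)$ be the number of roots in $D\cap\mathbb C_{\sigma_0}$, counted with multiplicity. Then, for all sufficiently small $\varepsilon>0$,*
$$N(h_0+\varepsilon)-N(h_0-\varepsilon)=\frac{\kappa_+-\kappa_-}{2}.$$

*Proof.* By (6), $\Im\,\tau$ has sign $\kappa_+$ on the upper vertical radius of $D$ and sign $\kappa_-$ on the lower one. In particular $\tau$ is not constant, so for small $D$ we have $\tau\neq h_0$ on $\partial D$. For small $D$ and $h$ near $h_0$, we also have $s\ne0$ and $|s(\tau(s)-h)|<2\pi$ on $\overline D$. There $f=1-e^{s(\tau-h)}$ and $\tau-h$ have the same zeros, with the same multiplicities.

Let $\Gamma$ be the positively oriented boundary of the half-disc $D\cap\mathbb C_{\sigma_0}$. Take a small $\varepsilon<\min_{\partial D}|\tau-h_0|$ and put
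$$q=\frac{\tau-h_0-\varepsilon}{\tau-h_0+\varepsilon}.$$
On $\Gamma$, the function $\tau$ takes a value in $[h_0-\varepsilon,h_0+\varepsilon]$ only at $s_0$. Hence $q$ is finite and avoids $(-\infty,0]$ on $\Gamma\setminus\{s_0\}$, while $q(s_0)=-1$. Also, $\Im\,q$ has the sign of $\Im\,\tau$.

The contour $\Gamma$ leaves $s_0$ downwards and returns to it from above. Along it, the principal argument of $q$ therefore varies continuously from $\kappa_-\pi$ to $\kappa_+\pi$. By the argument principle, this variation equals $2\pi\big(N(h_0+\varepsilon)-N(h_0-\varepsilon)\big)$. ∎

## 5 Examples

**Example 5.1.** Let $G(s)=1/s$ and $\sigma_0=-a$ with $a>1$. The point $s_0=-a$ is a root at $h_0=(\ln a)/a$. Here $\tau(s)=-\operatorname{Log}(-s)/s$, so $|s_0|^2\tau'(s_0)=\ln a-1$. Directly from (3),
$$\sigma_0\phi(\omega)=\frac{\omega}{2}\ln(a^2+\omega^2)-a\tan^{-1}\frac{\omega}{a}=(\ln a-1)\,\omega+\frac{5\omega^3}{6a^2}+O(\omega^5),$$
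in agreement with (7). The root leaves $\mathbb C_{\sigma_0}$ if $a<e$ and enters it if $a>e$.

For $a=e$ the root is double and (2) is undefined. The cubic term gives $\kappa_\pm=\pm1$, so the net crossing is $+1$ by Proposition 4.3. Two real roots approach the boundary from opposite sides and continue as a conjugate pair on its right.

**Example 5.2.** Let $G(s)=(s+2)/(s+5)$ and $\sigma_0=-1$. Then
$$H(\omega)=\frac12\ln\frac{16+\omega^2}{1+\omega^2}>0,\qquad \phi'(\omega)=\frac{9}{2\omega^2}+O(\omega^{-4})\quad(\omega\to\infty).$$
Thus $J$ contains an unbounded interval. The number of leaving crossings is nevertheless finite, because $\phi$ is bounded on that interval.

## 6 Concluding Remarks

The crossing direction formula is the Cauchy–Riemann relation $\partial_\omega\Im\,\tau=\Re\,\tau'$ for the delay regarded as a function of the root.

The local argument also applies to the non-vertical boundaries proposed for study in Gumussoy (2012). Let $\gamma$ be a regular $C^1$ curve with $\gamma(t_0)=s_0\ne0$, where $s_0$ is a simple root at $h_0$. Let $L$ be the local logarithm of $-G$ with $L(s_0)=h_0s_0$. Then
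$$\Psi(t):=\Im\big(\overline{\gamma(t)}\,L(\gamma(t))\big)=|\gamma(t)|^2\,\Im\,\tau(\gamma(t)),$$
so $\Psi'(t_0)=|s_0|^2\,\Im\big(\tau'(s_0)\gamma'(t_0)\big)$. The velocity $1/\tau'(s_0)$ therefore points strictly to the right of the oriented curve exactly when $\Psi'(t_0)>0$. On a vertical line the branch of $L$ changes $\Psi$ only by a constant, which explains why one function $\phi$ serves all crossings. On other curves the branch can matter, and we have not addressed the enumeration of all crossings there.

## References

Beretta, E., and Kuang, Y. (2002), "Geometric stability switch criteria in delay differential systems with delay dependent parameters," *SIAM Journal on Mathematical Analysis*, 33, 1144–1165.

Cooke, K.L., and Grossman, Z. (1982), "Discrete delay, distributed delay and stability switches," *Journal of Mathematical Analysis and Applications*, 86, 592–627.

Cooke, K.L., and van den Driessche, P. (1986), "On zeroes of some transcendental equations," *Funkcialaj Ekvacioj*, 29, 77–90.

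Evans, W.R. (1950), "Control system synthesis by root locus method," *Transactions of the AIEE*, 69, 66–69.

Gumussoy, S. (2012), "Relative stability analysis of closed-loop SISO dead-time systems: non-imaginary axis case," *Transactions of the Institute of Measurement and Control*, 34, 411–421. Statement numbers refer to arXiv:2003.08830.

Gumussoy, S. (2020), "On the zeros of quasi-polynomials with single delay," arXiv:2003.02292.

Gumussoy, S., Bouzidi, Y., and Quadrat, A. (2026), "Generalized crossing direction analysis for retarded delay systems: from the imaginary axis to arbitrary vertical lines," arXiv:2612.14223.

Jarlebring, E., and Michiels, W. (2010), "Invariance properties in the root sensitivity of time-delay systems with double imaginary roots," *Automatica*, 46, 1112–1115.

Jin, C., Gu, K., Boussaada, I., and Niculescu, S.-I. (2017), "Stability analysis of systems with delay-dependant coefficients: a two-parameter approach," conference paper, HAL hal-02276317.

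Li, X.-G., Niculescu, S.-I., and Çela, A. (2015), *Analytic Curve Frequency-Sweeping Stability Tests for Systems with Commensurate Delays*, Springer.

Neimark, Yu.I. (1949), *Stability of Linearized Systems* (in Russian), Leningrad: LKVVIA.

Olgac, N., and Sipahi, R. (2002), "An exact method for the stability analysis of time-delayed linear time-invariant (LTI) systems," *IEEE Transactions on Automatic Control*, 47, 793–797.

Walton, K., and Marshall, J.E. (1987), "Direct method for TDS stability analysis," *IEE Proceedings D*, 134, 101–107.
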